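\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Throughput-Stability Region of Uncooperative Spectrum Sharing Networks with Bernoulli Legacy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A legacy user that transmits whenever it has a packet, and never reports its backlog, leaves idle slots that a scheduler must guess at. For Bernoulli legacy traffic of rate $\lambda$ on a collision channel with ternary feedback, Stahlbuhk, Shrader and Modiano bounded the throughput $\mu^*(\lambda)$ that remains for adaptive users. Their bounds are at least a factor of four apart in the limit $\lambda\to1$. We close the gap. We express $\mu^*$ as a maximum over boundaries for a random walk, and show that a finite search over schedules with $n$ attempts finds it within a factor $1+(7/9)^n$, uniformly in $\lambda$. An explicit rule with two attempts is always within $7\%$ of optimal. We prove that $\mu^*=1-2\lambda$ if and only if $\lambda\le(2-\sqrt2)/4$, that $\mu^*$ is not piecewise algebraic, and that $\mu^*\sim c^*(1-\lambda)^2$ as $\lambda\to1$, with $c^*=0.53\ldots$. For any number of users and channels, we determine the throughput-stability region in terms of $\mu^*$ and give one policy that rate stabilizes all of it without knowing any arrival rate.
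\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{ueue-length-based} schedulers such as MaxWeight \cite{tassiulas} support every feasible traffic demand, provided that all users report their backlogs and obey the controller. Legacy equipment often does neither. It keeps a fixed channel and transmits whenever it has a packet. A controller that wants to use the remaining slots must infer when the legacy queue is empty. Each wrong guess causes a collision, which lengthens the queue that the controller is waiting on.

Stahlbuhk, Shrader and Modiano \cite{ssm} modeled this problem as a partially observable Markov decision process (POMDP), with collision channels, ternary feedback and Bernoulli legacy arrivals. Let $\mu^*(\lambda)$ be the largest throughput available to adaptive users on a channel whose legacy user has rate $\lambda$. Their Theorem~1 gives
\begin{equation}\label{eq:old}
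\mu^*(\lambda)\ge\mu_{lb}(\lambda)\triangleq
\begin{cases}1-2\lambda,&\lambda\le1/3,\\ (1-\lambda)^2/(4\lambda),&\lambda>1/3,\end{cases}
\end{equation}
and their Theorem~2 shows that Longest Queue First (LQF) scheduling achieves the corresponding inner bound on the stability region of a network. They also derive an upper bound $\mu_{ub}$ by revealing packet timestamps to the controller. They note that a gap remains even for small $\lambda$. Taking $Y=2$ in their Proposition~1 shows that $\mu_{ub}\ge(1-\lambda)^2/(1+\lambda-\lambda^2)$, so the gap grows to a factor of at least four as $\lambda\to1$.

In this work, we determine the stability region of the same model. Theorem~\ref{thm:exact} gives a variational formula for $\mu^*$, and Theorem~\ref{thm:search} evaluates it by a finite search whose relative error decays geometrically, at a rate that does not depend on $\lambda$. Theorem~\ref{thm:network} gives the region for every network, together with a policy that attains it without knowledge of the arrival rates. We also describe $\mu^*$ explicitly. Two closed-form expressions enclose it within a factor $29/27$ at every load (Theorem~\ref{thm:closed}). For $0<\lambda<1$, the bound \eqref{eq:old} is tight exactly when $\lambda\le(2-\sqrt2)/4\approx0.146$ (Theorem~\ref{thm:light}), and in heavy traffic $\mu^*$ is more than twice as large (Theorem~\ref{thm:heavy}). Above the threshold we do not give a closed form for $\mu^*$ itself, and we prove that no piecewise algebraic one exists.

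Backing off after a primary user's failed transmission was studied for cognitive radio in \cite{seddik11}. The curve \eqref{eq:old} also appears in \cite[Theorem~3.4]{seddik14}, as the stability boundary of a random access protocol with priorities. A POMDP whose state is the primary backlog was proposed in \cite{seddikpomdp}, along with a greedy algorithm. More recently, \cite{nam} found optimal waiting rules for a channel whose occupancy is a two-state Markov chain. In that model a collision does not affect later occupancy. To our knowledge, the bounds of \cite{ssm} were the best available for the present problem.

Three ideas are taken from \cite{ssm}: renewal when the legacy queue is found empty, upper bounds through extra information, and the separation of channel access from LQF scheduling. We also use the standard linearization of a ratio \cite{dinkelbach} and a standard fluid argument for LQF \cite{dai,dimakis}. The main new steps are a comparison of every collision with the first one, and a likelihood-ratio comparison of every schedule with the most aggressive one.

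Section~\ref{sec:setup} states the model. Section~\ref{sec:two} treats a single channel, and Section~\ref{sec:network} treats general networks. The longer proofs of lemmas are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{Users and Channels}
We use the model of \cite{ssm}. There are $N$ adaptive users and $M$ channels, time is slotted, and all queues start empty. Channel $j$ carries one uncooperative user, which has Bernoulli arrivals of rate $\lambda_u^j$ and transmits in every slot in which its queue is nonempty. Adaptive user $i$ has i.i.d.\ arrivals of rate $\lambda_a^i$, at most $A_{max}$ per slot. All arrival processes are independent. Backlogs are measured after the arrivals of a slot, and a packet can be sent in the slot in which it arrives.

User $i$ may transmit on any subset of a given set $J(i)$ of channels, one packet on each. In every slot a controller assigns at most one adaptive user to each channel. A user with too few packets sends dummy packets. We write $J(I)=\bigcup_{i\in I}J(i)$.

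\subsection{Collisions and Feedback}
A lone transmission on a channel succeeds. Two transmissions collide, and both packets stay in their queues. After each slot the controller learns whether each channel had a success, had a collision, or was idle. It also sees the adaptive backlogs $Q_a^i(t)$, but it does not see the uncooperative arrivals or backlogs. A policy is any causal, possibly randomized, rule based on this information. Let $B^j(t)$ indicate a successful adaptive transmission, dummy or not, on channel $j$ in slot $t$.

\subsection{Stability and Objective}
\begin{definition}
A queue $Q$ is rate stable if $Q(T)/T\to0$ with probability one. The throughput-stability region $\Lambda$ is the set of arrival rates for which some policy makes every queue rate stable.
\end{definition}
Since arrivals are bounded, rate stability implies mean rate stability, that is, $E[Q(T)]/T\to0$. Our goal is to find $\Lambda$ and a policy that attains it.

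\section{Two User Network with One Channel}\label{sec:two}

In this section there is one channel, and we drop the index $j$. The uncooperative user has backlog $Q(t)$ and rate $\lambda\in(0,1)$, and we put $q=1-\lambda$. The quantity of interest is
\[
\mu^*(\lambda)\triangleq\sup_{\pi}\ \limsup_{T\to\infty}\frac1T\,E\sum_{t=0}^{T-1}B(t),
\]
where $\pi$ ranges over all policies. At the endpoints, clearly $\mu^*(0)=1$ and $\mu^*(1)=0$.

\subsection{The POMDP as a Boundary Problem}

Whichever action is taken, the feedback tells the controller exactly whether $Q(t)=0$. Divide time into \emph{cycles}, each ending with a slot in which $Q(t)=0$. Until a cycle ends, the controller learns only that it has not ended. Its plan for a cycle is therefore a \emph{schedule} $1\le t_1<t_2<\cdots$, which lists the slots of the cycle in which it will attempt to transmit. We put $t_k=\infty$ if there are fewer than $k$ attempts, and we encode the schedule by the nondecreasing sequence $b_k=t_k-k$.

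Call a slot without an uncooperative arrival a \emph{hole}. Let $H_k$ be the position of the $k$th hole, counted from the start of the cycle. Then
\[
G_k\triangleq H_k-k=g_1+\dots+g_k,\qquad G_0=0,
\]
where the $g_i$ are independent and $P(g_i=j)=q\lambda^j$ for $j\ge0$. A \emph{boundary} is any sequence $b=(b_1,b_2,\dots)$ in $\mathbb Z\cup\{\infty\}$, monotone or not. For a boundary, define
\begin{gather*}
K=\min\{k\ge1:G_k\le b_k\},\qquad p_k=P(K>k),\qquad r_k=P(K=k,\ G_k=b_k),\\
R(b)=\sum_{k\ge1}r_k,\qquad L(b)=E[K]=\sum_{k\ge0}p_k .
\end{gather*}

\begin{lemma}\label{lem:cycle}
Under a schedule $b$, a cycle has length $H_K$ and contains $K-1$ collisions. It ends with an adaptive success if and only if $G_K=b_K$. If $L(b)<\infty$, using $b$ in every cycle gives throughput $qR(b)/L(b)$, almost surely and in mean. If $b$ has at most $n$ attempts, the uncooperative backlog never exceeds $n+1$.
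\end{lemma}
\begin{IEEEproof}
Consider a slot of the cycle that is preceded by $c$ attempts, and let $z$ count the holes up to and including it. Every earlier silent slot served a packet, so the backlog is $1+c-z$. This first reaches zero at the first hole $H_k$ that is preceded by fewer than $k$ attempts, that is, the first with $H_k\le t_k$. Exactly $k-1$ attempts precede that slot, and it is itself an attempt if and only if $H_k=t_k$. Wald's identity gives $E[H_K]=L(b)/q$, and the renewal-reward theorem gives the throughput.
\end{IEEEproof}

These quantities are easy to compute. For a schedule and $j\ge0$,
\begin{equation}\label{eq:paths}
f_k(j)\triangleq P(K\ge k,\ G_k=j)=q^k\lambda^jW_k(j),\qquad W_1(j)=1,\quad W_{k+1}(j)=\sum_{b_k<i\le j}W_k(i).
\end{equation}
For finite $b_k$ we have $r_k=f_k(b_k)$ and $p_k=p_{k-1}-\sum_{j\le b_k}f_k(j)$.

\subsection{The Optimal Throughput}

Call a schedule \emph{regular} if $b_1=0$ and its finite entries increase strictly. Such a schedule transmits in the first slot of a cycle and is silent in the slot after a collision.

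\begin{theorem}\label{thm:exact}
For $0<\lambda<1$,
\[
\mu^*(\lambda)=(1-\lambda)\max_b\frac{R(b)}{L(b)},
\]
where $b$ ranges over all schedules. The maximum is attained by a regular schedule.
\end{theorem}

Let $\theta$ be the supremum of $R/L$ over all \emph{boundaries}, with $R/\infty=0$, and let
\[
F(b)=R(b)-\theta L(b)\in[-\infty,0].
\]
The schedule $(0,\infty,\dots)$ and the inequality $r_k\le qp_{k-1}$ give
\begin{equation}\label{eq:crude}
\frac q{1+\lambda}\le\theta\le q .
\end{equation}
The theorem rests on two lemmas, which are proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:attain}
Some regular schedule $b^*$ has $F(b^*)=0$.
\end{lemma}

\begin{lemma}\label{lem:converse}
Every policy satisfies $\limsup_T T^{-1}E\sum_{t<T}B(t)\le q\theta$. This remains true if the policy may also use any random element that is independent of the uncooperative user's arrivals.
\end{lemma}

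\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
By Lemmas~\ref{lem:cycle} and~\ref{lem:attain}, repeating $b^*$ gives throughput $q\theta$. By Lemma~\ref{lem:converse}, no policy does better.
\end{IEEEproof}

\subsection{Closed-Form Bounds}

To evaluate the maximum, we must control what a schedule gains from its later attempts. Define
\[
D_k=\sum_{j>k}(r_j-\theta p_j),\qquad \kappa=\frac{\theta(1+\lambda)-q}{\lambda},\qquad \eta=\max_{d\ge1}dq^2\lambda^{d-1}.
\]
By \eqref{eq:crude}, $0\le\kappa\le\theta$. Every boundary with $b_1=0$ has $r_1=q$ and $p_1=\lambda$, and so
\begin{equation}\label{eq:D1}
D_1=F(b)+\lambda\kappa\le\lambda\kappa,
\end{equation}
with equality for $b^*$. If in addition $b_2=d$ with $1\le d<\infty$, then
\begin{equation}\label{eq:second}
r_2=dq^2\lambda^d,\qquad p_2=\lambda P(g_1+g_2\ge d)=\lambda^{d+1}(1+dq).
\end{equation}
The next lemma says that the controller is never better placed after a later collision than after the first.

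\begin{lemma}\label{lem:tail}
For $b^*$ and all $k\ge1$, we have $0\le D_k\le\kappa p_k$ and $r_{k+1}\le\eta p_k$.
\end{lemma}
\begin{IEEEproof}
Write $b=b^*$. The truncation $b^{[k]}=(b_1,\dots,b_k,\infty,\dots)$ has
\begin{equation}\label{eq:trunc}
F(b^{[k]})=F(b)-D_k=-D_k,
\end{equation}
so $D_k\ge0$. For the other claims we may assume $p_k>0$. Let $Y=\max(G_{k-1},b_k+1)$. Given $K>k$, memorylessness shows that $G_k=Y+g$, where $g$ has the law of $g_1$ and is independent of $Y$. In the same way, a boundary starting with $0$ has $G_1=1+g$ given $K>1$. Hence, given $K>k$ and $Y=y$, the walk continues exactly as it does after surviving the first step of the boundary
\[
b^y=(0,\ b_{k+1}-y+1,\ b_{k+2}-y+1,\dots).
\]
It follows that
\[
D_k=\frac{p_k}{\lambda}E[D_1(b^Y)\mid K>k],\qquad r_{k+1}=\frac{p_k}{\lambda}E[r_2(b^Y)\mid K>k].
\]
Now apply \eqref{eq:D1} and \eqref{eq:second}, noting that $r_2(b^y)=0$ if the second entry of $b^y$ is nonpositive or infinite.
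\end{IEEEproof}

The \emph{two-attempt rule} with delay $d$ is the schedule $(0,d,\infty,\dots)$. It transmits after every idle slot and every adaptive success. After a collision it waits $d$ slots and tries again, unless an idle slot comes first. After a second collision it waits for an idle slot.

\begin{theorem}\label{thm:closed}
For $0<\lambda<1$, let
\[
\underline\mu=q^2\max_{d\ge1}\frac{1+dq\lambda^d}{1+\lambda+\lambda^{d+1}(1+dq)},\qquad
\overline\mu=q^2\max_{d\ge1}\frac{1-\lambda^d}{1+\lambda-\lambda^d(1+dq)} ,
\]
where $d$ is an integer. The best two-attempt rule has throughput $\underline\mu$, and
\[
\underline\mu\le\mu^*\le\overline\mu\le\tfrac{29}{27}\,\underline\mu .
\]
\end{theorem}

For example, at $\lambda=0.9$ the interval left open by \cite{ssm} contains $[0.0028,0.0091]$, whereas $0.00557<\underline\mu<\overline\mu<0.00575$. For small $\lambda$ the bound $\overline\mu$ is weaker than $\mu_{ub}$, and Theorems~\ref{thm:search} and~\ref{thm:light} should be used instead.

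For an integer $d\ge1$, write
\[
u=dq\lambda^d,\qquad v=\lambda^d,\qquad s=u+v,\qquad w=u-\lambda v .
\]
We need the following elementary inequalities, proved in Appendix~\ref{app:elem}.

\begin{lemma}\label{lem:elem}
For all $d\ge1$ and $0<\lambda<1$,
\[
\frac{w}{1+\lambda-s}\le\frac16,\qquad \frac{sw}{(1+u)(1+\lambda-s)}\le\frac2{27}.
\]
If $\lambda>1/2$, then also $d(1-\lambda^2)\lambda^{d-1}\le7/9$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
By \eqref{eq:second}, the two-attempt rule has $R=q(1+u)$ and $L=1+\lambda+\lambda s$, which gives $\underline\mu$. Both fractions in the theorem tend to $1/(1+\lambda)$ as $d\to\infty$, and exceed this limit when $w>0$, that is, when $dq>\lambda$. So both maxima exist. It also follows that one attempt is not optimal, so $d=b_2^*$ is finite. For this $d$, Lemma~\ref{lem:tail} gives
\[
\theta(1+\lambda)-q=D_1=qu-\theta\lambda s+D_2\le qu-(\theta-\kappa)\lambda s=qu-(q-\theta)s .
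\]
Rearranging,
\begin{equation}\label{eq:genie}
\theta\le\frac{q(1-v)}{1+\lambda-s},
\end{equation}
and so $\mu^*\le\overline\mu$. Finally, for every $d$ the ratio of the two fractions is
\[
\frac{(1-v)(1+\lambda+\lambda s)}{(1+u)(1+\lambda-s)}=1+\frac{sw}{(1+u)(1+\lambda-s)}\le\frac{29}{27},
\]
by Lemma~\ref{lem:elem}.
\end{IEEEproof}

\subsection{Evaluation by a Finite Search}

Let $\mu_n$ be the best throughput of a schedule that has $t_1=1$ and at most $n$ attempts, all within the first $\lceil2n/q\rceil$ slots of the cycle.

\begin{theorem}\label{thm:search}
For all $0<\lambda<1$ and $n\ge1$,
\[
\mu_n\le\mu^*\le\bigl(1+(7/9)^n\bigr)\mu_n .
\]
\end{theorem}

There are at most $(3e/q)^n$ such schedules, and each is evaluated by \eqref{eq:paths}. For fixed $\lambda$, both $\mu^*$ and a policy achieving it to relative error $\epsilon$ can therefore be found with polynomially many arithmetic operations in $1/\epsilon$. That policy keeps the uncooperative backlog at $O(\log(1/\epsilon))$ at all times, with a constant independent of $\lambda$.

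\begin{IEEEproof}
We work with $b^*$. Put $\rho=7/9$ and $U_k=\sum_{j>k}p_j$, which is finite because $F(b^*)=0$. For $k\ge1$, Lemma~\ref{lem:tail} gives
\[
\theta U_k\le\sum_{j>k}r_j\le\min(p_k,\ \eta U_{k-1}).
\]
Since $p_k=U_{k-1}-U_k$, it follows from \eqref{eq:crude} that
\[
U_k\le\min\Bigl(\frac1{1+\theta},\frac\eta\theta\Bigr)U_{k-1}
\le\min\Bigl(\frac{1+\lambda}2,\ \max_{d\ge1}d(1-\lambda^2)\lambda^{d-1}\Bigr)U_{k-1}\le\rho\,U_{k-1}.
\]
The last step uses the first term when $\lambda\le1/2$, and Lemma~\ref{lem:elem} otherwise. As $U_0=\lambda+U_1$, we obtain $p_n\le U_{n-1}\le\lambda\rho^{n-1}/(1-\rho)$. By \eqref{eq:genie} and Lemma~\ref{lem:elem}, $\lambda\kappa\le qw/(1+\lambda-s)\le q/6$. Therefore
\[
D_n\le\kappa p_n\le\tfrac34q\rho^{n-1}\le q\rho^n .
\]

Let $m=\lceil2n/q\rceil$, and let $k\le n$ be the largest index with $t_k\le m$. We claim that $D_k\le q\rho^n$. This was just shown if $k=n$, and it is trivial if $t_{k+1}=\infty$. Otherwise $m<t_{k+1}<\infty$. Lemma~\ref{lem:tail} and $\kappa\le\theta$ give $D_k=r_{k+1}-\theta p_{k+1}+D_{k+1}\le r_{k+1}$. A success at $t_{k+1}$ requires a hole in that slot and at most $n$ holes in the first $m$ slots. Hence
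\[
D_k\le q\,P(\mathrm{Bin}(m,q)\le n)\le q\,2^n(1-q/2)^m\le q(2/e)^n\le q\rho^n .
\]

The truncation $b^{[k]}$ is among the schedules defining $\mu_n$. It has $R\ge q$, and by \eqref{eq:trunc} it satisfies $\theta L=R+D_k\le(1+\rho^n)R$.
\end{IEEEproof}

\subsection{Light Traffic}

For $\lambda\le1/3$, the policy of \cite{ssm} is silent only in the slot after a collision. It is the schedule $b_k=k-1$. We now find exactly when it is optimal. Let $\lambda_c=(2-\sqrt2)/4$.

\begin{theorem}\label{thm:light}
We have $\mu^*(\lambda)=1-2\lambda$ for $0\le\lambda\le\lambda_c$, and $\mu^*(\lambda)>\mu_{lb}(\lambda)\ge1-2\lambda$ for $\lambda_c<\lambda<1$. Moreover, for $\lambda=\lambda_c+\delta$ and $\delta\downarrow0$,
\begin{equation}\label{eq:flat}
\mu^*(\lambda)-(1-2\lambda)=2^{-(\alpha+o(1))/\delta},\qquad\alpha=\frac3{8\sqrt2}.
\end{equation}
\end{theorem}

A positive semialgebraic function of $\delta$ is bounded below by a power of $\delta$ near zero \cite[Section~2.6]{bcr}. So \eqref{eq:flat} shows that $\mu^*$ is not semialgebraic: its graph is not a finite union of algebraic arcs.

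The proof uses a lower bound on the conditional probability that a silent slot is idle. For $\lambda<1/2$, define
\begin{equation}\label{eq:Sk}
S_k=\sum_{i\ge0}(i+1)(2\lambda)^i\prod_{l=0}^{i-1}\Bigl(1-\frac{l+3}{2(l+k+1)}\Bigr).
\end{equation}
As $k\to\infty$, $S_k$ increases to $S_\infty=(1-2\lambda)^{-2}$. Note that $S_\infty\le2$ if and only if $\lambda\le\lambda_c$.

\begin{lemma}\label{lem:hazard}
Let $\lambda<1/2$ and let $b$ be regular. For $k\ge2$ and every integer $j>b_{k-1}$,
\[
\sum_{i\ge j}f_k(i)\le S_kf_k(j).
\]
If $b_i=i-1$ for $i<k$, then equality holds at $j=k-1$, and $f_k(k-1)=\frac qk\binom{2k-2}{k-1}(\lambda q)^{k-1}$.
\end{lemma}

The proof is in Appendix~\ref{app:hazard}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:light}]
For $1/3<\lambda<1$, \eqref{eq:crude} gives $\mu^*\ge q^2/(1+\lambda)>q^2/(4\lambda)\ge1-2\lambda$. So assume $0<\lambda\le1/3$, and put $\theta_0=1-\lambda/q=(1-2\lambda)/q$.

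Let $b$ be regular with $L<\infty$. By Wald's identity $E[G_K]=\lambda L/q$, so
\[
R-\theta_0L=E[G_K-(K-1)]-(1-R).
\]
Call a silent slot \emph{optional} if it does not directly follow a collision. A cycle delivers $G_K$ uncooperative packets, of which $K-1$ are delivered directly after collisions. Thus $G_K-(K-1)$ counts the optional slots that are busy, while $1-R$ is the expected number that are idle. The optional slots are the slots $j+k$ with $k\ge2$ and $b_{k-1}<j<b_k$. Such a slot is reached when $K\ge k$ and $G_k\ge j$, and is then idle when $G_k=j$. Therefore
\begin{equation}\label{eq:account}
R-\theta_0L=\sum_{k\ge2}\ \sum_{b_{k-1}<j<b_k}\Bigl(\sum_{i\ge j}f_k(i)-2f_k(j)\Bigr).
\end{equation}
Also, every regular schedule has $b_k\ge k-1$. Markov's inequality applied to $(2\lambda)^{-G_k}$ then gives
\begin{equation}\label{eq:chernoff}
p_k\le P(G_k\ge k)\le(4\lambda q)^k .
\end{equation}
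In particular, $L\le9$ for every regular schedule.

The schedule $b_k=k-1$ has no optional slots, so its ratio is $\theta_0$. If $\lambda\le\lambda_c$, Lemma~\ref{lem:hazard} makes every term of \eqref{eq:account} nonpositive. Applying this to $b^*$ gives $\theta=\theta_0$.

If $\lambda>\lambda_c$, choose $k\ge2$ with $S_k>2$. Take $b_i=i-1$ for $i<k$ and $b_i=i$ for $i\ge k$. This schedule has one optional slot, and \eqref{eq:account} gives
\begin{equation}\label{eq:gain}
\theta-\theta_0\ge\frac{S_k-2}{9}\cdot\frac qk\binom{2k-2}{k-1}(\lambda q)^{k-1}>0 .
\end{equation}

It remains to prove \eqref{eq:flat}. The product in \eqref{eq:Sk} equals $1-i(i+5)/(4k)+O(i^4/k^2)$, uniformly in $i$. Also,
\[
\sum_{i\ge0}i(i+1)(i+5)z^i=\frac{6z(2-z)}{(1-z)^4},
\]
which is $12$ at $z=2\lambda_c$. Hence
\[
S_k-2=8\sqrt2\,\delta-\frac3k+O(\delta^2+k^{-2}).
\]
Since $S_k$ increases with $k$, the first index $k_0$ with $S_{k_0}>2$ satisfies $\delta k_0\to\alpha$. Apply \eqref{eq:account}, Lemma~\ref{lem:hazard} and \eqref{eq:chernoff} to $b^*$, and use $L\ge1$, to get
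\[
\theta-\theta_0\le(S_\infty-2)P(K\ge k_0)\le(S_\infty-2)(4\lambda q)^{k_0-1}.
\]
As $4\lambda q\to1/2$, this is the upper bound in \eqref{eq:flat}. For the lower bound, fix $\epsilon>0$ and take $k=\lceil(1+\epsilon)\alpha/\delta\rceil$ in \eqref{eq:gain}. Then $S_k-2$ is of order $\delta$, and the right side of \eqref{eq:gain} is $2^{-(1+o(1))k}$. Now let $\epsilon\downarrow0$.
\end{IEEEproof}

\subsection{Heavy Traffic}

As $\lambda\to1$, the rescaled holes form a Poisson process. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one, and let $\Gamma_0=0$. For $0=x_1\le\dots\le x_n\le\infty$, define
\[
\bar p_k=P(\Gamma_i>x_i\text{ for all }i\le k),\qquad a_k=P(\Gamma_i>x_i\text{ for all }i\le k,\ \Gamma_{k-1}\le x_k),
\]
and put
\[
c(x)=\frac{a_1+\dots+a_n}{1+\bar p_1+\dots+\bar p_n},\qquad c^*=\sup_{n,\,x}c(x).
\]

\begin{theorem}\label{thm:heavy}
As $\lambda\to1$, $\mu^*(\lambda)/(1-\lambda)^2\to c^*$. The constant satisfies $0.532<c^*<0.54$.
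\end{theorem}
\begin{IEEEproof}
Conditioning on the first $k-1$ steps gives $r_k=(q/\lambda)P(K>k,\ G_{k-1}\le b_k)$. As $q\to0$, the vector $(qG_1,\dots,qG_n)$ converges in law to $(\Gamma_1,\dots,\Gamma_n)$, which has a density. So if schedules satisfy $qb_k\to x_k\in[0,\infty]$ for $k\le n$, then $r_k/q\to a_k$ and $p_k\to\bar p_k$ for $k\le n$.

Taking $b_k=\lfloor x_k/q\rfloor$ gives $\liminf\mu^*/q^2\ge c^*$. Passing to convergent subsequences of the rescaled schedules that attain $\mu_n$ gives $\limsup\mu_n/q^2\le c^*$. By Theorem~\ref{thm:search}, $\limsup\mu^*/q^2\le(1+(7/9)^n)c^*$ for every $n$. This proves the limit.

For three attempts at $(0,x,y)$ we have $a_1=\bar p_1=1$ and
\[
a_2=xe^{-x},\quad\bar p_2=(1+x)e^{-x},\quad a_3=\tfrac12(y^2-x^2)e^{-y},\quad\bar p_3=(1+y)e^{-y}+a_3,
\]
where terms with an infinite argument are zero. Thus
\[
c^*\ge c(0,2,5)=\frac{1+2e^{-2}+10.5e^{-5}}{2+3e^{-2}+16.5e^{-5}}>0.532 .
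\]
For the upper bound, $F(b^*)=0$ and Lemma~\ref{lem:tail} give
\[
0\le r_1+r_2+r_3-\theta(1+p_1+p_2)-(\theta-\kappa)p_3 .
\]
Divide by $q$ and pass to a subsequence. Since $\theta/q\to c^*$ and $\kappa/q\to2c^*-1$, there are $0\le x\le y\le\infty$ with $\Psi(c^*)\ge0$, where
\[
\Psi(c)=1+a_2+a_3-c(2+\bar p_2)-(1-c)\bar p_3 .
\]
The function $\Psi$ is decreasing, so it suffices to show that $\Psi(0.54)<0$. We have $\Psi(0.54)=-0.08+\phi(x)+\psi(x,y)$, where
\[
\phi(x)=(0.46x-0.54)e^{-x},\qquad\psi(x,y)=\bigl(0.27(y^2-x^2)-0.46(1+y)\bigr)e^{-y}.
\]
The function $\phi$ increases up to its maximum at $x=1/0.46$. The function $\psi$ decreases in $x$, and its maximum over $y\ge0$ is $(0.54y-0.46)e^{-y}$ at $y=(1+\sqrt{1+0.2916x^2})/0.54$. For $x\le1.5$ this gives $\phi+\psi\le0.034+0.038$. For $x\ge1.5$ it gives $\phi+\psi\le0.0524+0.0265$. Both sums are less than $0.08$.
\end{IEEEproof}

\section{Networks with Many Users and Channels}\label{sec:network}

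\subsection{The Throughput-Stability Region}

We now return to $N$ adaptive users and $M$ channels. Our policy $\pi^*$ has two parts. The first is an access rule, run separately on each channel that some adaptive user can use. At the start of the channel's $\ell$th cycle, let $\hat\lambda_\ell$ be the fraction of past slots that held an uncooperative success, with $\hat\lambda_1=0$. Let $n_\ell=\lceil\log_2(\ell+1)\rceil$. Among the $2^{n_\ell}$ schedules whose attempts lie in the first $n_\ell$ slots, use one that maximizes $R/L$ when the arrival rate is $\hat\lambda_\ell$.

The second part is LQF, as in \cite{ssm}. Each attempt on channel $j$ is given to a user with the largest backlog among those with $j\in J(i)$. Neither part uses any arrival rate.

\begin{theorem}\label{thm:network}
In the model of Section~\ref{sec:setup}, a vector of arrival rates lies in $\Lambda$ if and only if
\begin{equation}\label{eq:region}
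\sum_{i\in I}\lambda_a^i\le\sum_{j\in J(I)}\mu^*(\lambda_u^j)\qquad\text{for all }I\subseteq\{1,\dots,N\}.
\end{equation}
Policy $\pi^*$ makes every queue rate stable on all of $\Lambda$, including its boundary. Under $\pi^*$, every uncooperative backlog at time $t$ is at most $1+\lceil\log_2(t+2)\rceil$. Outside $\Lambda$, no policy makes all queues mean rate stable.
\end{theorem}

\subsection{Throughput-Optimality of the Policy}

We analyze the two parts of $\pi^*$ separately. The following lemmas are proved in Appendix~\ref{app:network}.

\begin{lemma}\label{lem:learn}
If the access rule is run on channel $j$, then for every $\lambda_u^j\in[0,1]$, $T^{-1}\sum_{t<T}B^j(t)\to\mu^*(\lambda_u^j)$ with probability one.
\end{lemma}

\begin{lemma}\label{lem:lqf}
Suppose that $T^{-1}\sum_{t<T}B^j(t)\to\mu^j$ with probability one for each $j$, and that $\sum_{i\in I}\lambda_a^i\le\sum_{j\in J(I)}\mu^j$ for all $I$. If attempts are assigned by LQF, then every adaptive queue is rate stable.
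\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:network}]
Suppose \eqref{eq:region} holds. Lemmas~\ref{lem:learn} and~\ref{lem:lqf} show that the adaptive queues are rate stable under $\pi^*$. Slot $t$ lies in a cycle with $\ell\le t+1$, so Lemma~\ref{lem:cycle} gives the stated bound on the uncooperative backlogs. These queues are therefore rate stable too.

Conversely, fix any policy and a channel $j$. Let $\omega_j$ consist of the policy's randomization and all arrival processes other than that of uncooperative user $j$. By induction on time, every decision of the controller is a function of $\omega_j$ and of the set of earlier slots in which that user's queue was empty. Lemma~\ref{lem:converse} therefore gives
\[
\limsup_{T\to\infty}\frac1T\,E\sum_{t<T}B^j(t)\le\mu^*(\lambda_u^j),
\]
the cases $\lambda_u^j\in\{0,1\}$ being trivial. If the queues in $I$ are mean rate stable, their total expected departure rate is $\sum_{i\in I}\lambda_a^i$. All these departures use channels in $J(I)$, so \eqref{eq:region} follows.
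\end{IEEEproof}

Combining Lemmas~\ref{lem:cycle} and~\ref{lem:lqf} with Theorems~\ref{thm:closed} and~\ref{thm:light} gives guarantees for two simpler policies.

\begin{corollary}
(a) If $\lambda_u^j\le\lambda_c$ for all $j$, then \eqref{eq:region} reads $\sum_{i\in I}\lambda_a^i\le\sum_{j\in J(I)}(1-2\lambda_u^j)$, and the LQF policy of \cite{ssm} is throughput-optimal.

(b) For any known uncooperative rates, LQF with the best two-attempt rule on each channel keeps every uncooperative backlog at most $3$. It rate stabilizes the network whenever the rates $\frac{29}{27}\lambda_a^i$ satisfy \eqref{eq:region}.
\end{corollary}

\section{Conclusion}

For Bernoulli legacy traffic, the stability region of an uncooperative spectrum sharing network is governed by one function $\mu^*$, and LQF with a learned access schedule attains the whole region. The function is linear up to $(2-\sqrt2)/4$, leaves that line more slowly than any power, and is asymptotic to $c^*(1-\lambda)^2$ in heavy traffic. At every load a few attempts per cycle are nearly optimal.

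It remains open to describe the optimal schedule explicitly above the threshold. Correlated legacy arrivals would need new arguments, since Lemma~\ref{lem:tail} relies on memorylessness.

\appendices

\section{}\label{app:exact}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:attain}]
All negative entries of a boundary act alike, so we may work in the compact space $\{-1,0,1,\dots,\infty\}^{\mathbb N}$. The function $F_n=\sum_{k\le n}r_k-\theta\sum_{k<n}p_k$ is continuous on this space, and $F_n\to F$ pointwise. By the Markov property at step $n$,
\[
F(b)=F_n(b)+E\bigl[\mathbf 1_{\{K>n\}}F(b_{n+1}-G_n,\ b_{n+2}-G_n,\dots)\bigr]\le F_n(b).
\]
Thus $F=\inf_nF_n$ is upper semicontinuous and attains its supremum. Along a sequence with $R/L\to\theta>0$ the values of $L$ are eventually bounded, because $R\le1$. So the supremum is $0$.

Let $b$ be a maximizer. Replace all entries after the first infinite one by $\infty$, which changes nothing, and put $b_0=-1$. Suppose $b_k\le b_{k-1}<\infty$ for some $k\ge1$. Then $p_{k-1}>0$, and the walk cannot stop at step $k$. Condition on $g_k$ and delete this step. This leaves the successes unchanged and lowers $K$ by one on $\{K\ge k\}$. Hence
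\[
F(b)=E\bigl[F(b_1,\dots,b_{k-1},\ b_{k+1}-g_k,\ b_{k+2}-g_k,\dots)\bigr]-\theta p_{k-1}<0,
\]
a contradiction. So the finite entries of $b$ are nonnegative and strictly increasing.

If $b_1=\infty$, then $F(b)=-\theta<0$. If $0<b_1<\infty$, then on $\{g_1<b_1\}$ the walk stops at once without success. By memorylessness,
\[
F(b)=-(1-\lambda^{b_1})\theta+\lambda^{b_1}F(0,\ b_2-b_1,\ b_3-b_1,\dots)<0 .
\]
Therefore $b_1=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Fix $\epsilon>0$. View a schedule as a point of the compact space $\{0,1\}^{\mathbb N}$, and let $\tau$ be its cycle length. Define
\[
e_h=1-P(\text{the cycle ends with an idle slot within $h$ slots})-(q\theta+\epsilon)E[\min(\tau,h)].
\]
This depends only on the first $h$ actions, and it is nonincreasing in $h$. If $E[\tau]=\infty$, its limit is $-\infty$. Otherwise its limit is $R-(q\theta+\epsilon)L/q<0$. The open sets $\{e_h<0\}$ thus increase and cover the space, so one of them is the whole space. For that $h$, every schedule satisfies
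\begin{equation}\label{eq:uniform}
R\le(q\theta+\epsilon)E[\min(\tau,h)].
\end{equation}

Now condition on the policy's randomization and on the independent random element. At the start of each cycle, the past determines a schedule, and the coming arrivals are independent of the past. Apply \eqref{eq:uniform} conditionally to each cycle that starts before time $T$. The truncated lengths of these cycles sum to at most $T+h$. Hence $E\sum_{t<T}B(t)\le(q\theta+\epsilon)(T+h)$, which proves the lemma.
\end{IEEEproof}

\section{}\label{app:elem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:elem}]
We use the standard inequality
\begin{equation}\label{eq:log}
\ln(1/x)\ge2(1-x)/(1+x),\qquad0<x\le1 .
\end{equation}
Since $s=P(g_1+g_2\ge d)\le1$, the denominators are positive, and for the first two claims we may assume $w>0$.

Let $d=1$. Then $w=\lambda(1-2\lambda)\le1/8$ and $1+\lambda-s=1-\lambda q\ge3/4$, which gives the first claim. The second expression is
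\[
\lambda^2(1-2\lambda)\cdot\frac{2-\lambda}{1-\lambda^2q^2}\le\frac1{27}\cdot2 .
\]

Let $d\ge2$. The function $w=(d-(d+1)\lambda)\lambda^d$ is largest at $\lambda=d^2/(d+1)^2$. So $w\le(d/(d+1))^{2d+1}\le e^{-2}$, by \eqref{eq:log}. Also $s\le P(g_1+g_2\ge2)=\lambda^2(3-2\lambda)$, so
\[
1+\lambda-s\ge1-\lambda q(2\lambda-1)\ge7/8 .
\]
The first claim follows from $8e^{-2}/7<1/6$.

Next, $(1+u)(1+\lambda-s)\ge1$. This is clear if $s\le\lambda$. If $s>\lambda$, then $\lambda>1/2$ by the bound on $s$. Then $w>0$ gives $u>v/2$, so $u>s/3>1/6$, and the product exceeds $\frac76\cdot\frac78>1$.

It now suffices to show that $sw\le2/27$. If $\lambda\le1/2$, then $s\le1/2$ and $sw\le e^{-2}/2<2/27$. If $\lambda>1/2$, put $\xi=(2d+1)q/(1+\lambda)$, which exceeds $1$ because $w>0$. By \eqref{eq:log},
\[
sw=\frac{(1+\lambda)^2}{4\lambda}(\xi^2-1)\lambda^{2d+1}\le\frac98(\xi^2-1)e^{-2\xi}<\frac98\cdot0.064<\frac2{27}.
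\]
Here we used that $(\xi^2-1)e^{-2\xi}$ is largest on $\xi\ge1$ at $\xi=(1+\sqrt5)/2$.

For the last claim, $d=1$ gives $1-\lambda^2<3/4$. For $d\ge2$, the maximum over $\lambda$ is
\[
\frac{2d}{d+1}\Bigl(\frac{d-1}{d+1}\Bigr)^{(d-1)/2}.
\]
For $d=2$ this is $4/(3\sqrt3)<7/9$. For $d\ge3$, \eqref{eq:log} bounds it by $\frac2e\cdot\frac{e^{1/d}}{1+1/d}\le\frac32e^{-2/3}<7/9$.
\end{IEEEproof}

\section{}\label{app:hazard}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hazard}]
For $k\ge1$ and $y\ge0$, define the ballot numbers
\[
C_k(y)=\frac{(y+1)\,(y+2k-2)!}{(k-1)!\,(y+k)!}.
\]
Direct calculation gives $C_1\equiv1$ and
\begin{equation}\label{eq:ballot}
C_{k+1}(y)=\sum_{i=1}^{y+1}C_k(i),\qquad\frac{C_k(y+1)}{C_k(y)}=\frac{y+2}{y+1}\cdot\frac{y+2k-1}{y+k+1}.
\end{equation}
The ratio equals $1$ for $k=1$ and is nonincreasing in $y$ for $k\ge2$. So each $C_k$ is log-concave.

Put $b_0=-1$. For $b_{k-1}<\infty$ and $y\ge0$, let $V_k(y)=W_k(b_{k-1}+1+y)$. By \eqref{eq:paths}, $V_1\equiv1$ and
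\[
V_{k+1}(y)=\sum_{i=1}^{y+1}V_k(i+\Delta),\qquad\Delta=b_k-b_{k-1}-1\ge0 .
\]
We show by induction that $V_k/C_k$ is nonincreasing. If this holds for $k$, then
\[
\frac{V_k(i+\Delta)}{C_k(i)}=\frac{V_k(i+\Delta)}{C_k(i+\Delta)}\cdot\frac{C_k(i+\Delta)}{C_k(i)}
\]
is a product of two positive nonincreasing functions of $i$. The ratio $V_{k+1}(y)/C_{k+1}(y)$ is its average over $1\le i\le y+1$ with weights $C_k(i)$. Hence that ratio is nonincreasing in $y$.

For $j=b_{k-1}+1+y$ and $i\ge0$, we conclude that
\[
\frac{f_k(j+i)}{f_k(j)}=\lambda^i\frac{V_k(y+i)}{V_k(y)}\le\lambda^i\frac{C_k(y+i)}{C_k(y)}\le\lambda^i\frac{C_k(i)}{C_k(0)} .
\]
By \eqref{eq:ballot}, the right side is the $i$th term of \eqref{eq:Sk}. Summing over $i$ proves the inequality. If $b_i=i-1$ for $i<k$, then $V_k=C_k$, and $j=k-1$ corresponds to $y=0$. Equality then holds throughout, and $f_k(k-1)=q^k\lambda^{k-1}C_k(0)$.
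\end{IEEEproof}

\section{}\label{app:network}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:learn}]
Write $\lambda=\lambda_u^j$. If $\lambda=1$, there are no adaptive successes. If $\lambda=0$, then $\hat\lambda_\ell=0$ for all $\ell$, and the rule succeeds in every slot. So let $0<\lambda<1$, in which case every cycle is finite.

The queue is empty at the end of a cycle. Thus, for $\ell\ge2$, $\hat\lambda_\ell$ is the empirical arrival rate over all past slots, of which there are at least $\ell-1$. By Hoeffding's inequality and the Borel--Cantelli lemma, the empirical rate over the first $t$ slots is within $t^{-1/3}$ of $\lambda$ for all large $t$, almost surely. So $|\hat\lambda_\ell-\lambda|=O(\ell^{-1/3})$.

Consider a schedule confined to the first $n$ slots. The success indicator and the number of collisions depend only on the first $n$ arrival indicators, and are at most $1$ and $n$. Changing the rate by $\epsilon$ changes the law of these arrivals by at most $n\epsilon$ in total variation. Since $R\le1\le L$, it changes $R/L$ by at most $n(n+1)\epsilon$. Let $R_\ell$ and $L_\ell$ be the true values for the schedule chosen in cycle $\ell$. Then $R_\ell/L_\ell$ is within $o(1)$ of the best ratio among schedules confined to $n_\ell$ slots. By Theorem~\ref{thm:search}, $R_\ell/L_\ell\to\theta$ almost surely.

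Let $X_\ell$ be the success indicator of cycle $\ell$, and $\tau_\ell$ its length. Their conditional means given the past are $R_\ell$ and $L_\ell/q$. The cycle ends by its $(n_\ell+1)$th hole, so $E[\tau_\ell^2]=O(n_\ell^2)$. As $\sum_\ell n_\ell^2/\ell^2<\infty$, the strong law for martingale differences gives
\[
\sum_{\ell\le m}(X_\ell-R_\ell)=o(m),\qquad\sum_{\ell\le m}(\tau_\ell-L_\ell/q)=o(m).
\]
Since $L_\ell\ge1$, it follows that $\sum_{\ell\le m}X_\ell\big/\sum_{\ell\le m}\tau_\ell\to q\theta$. The second relation also gives $\tau_m=o(m)$, so the limit holds along all times.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lqf}]
Fix a sample path on which all arrival and success averages converge to their rates. Suppose that $\max_iQ_a^i(T_n)/T_n\ge\epsilon>0$ along some sequence $T_n\to\infty$. After linear interpolation, the functions $s\mapsto Q_a^i(sT_n)/T_n$ on $[0,1]$ have Lipschitz constant at most $A_{max}+M$. Along a subsequence they converge uniformly to Lipschitz functions $x_i$ with $x_i(0)=0$. Let $y=\max_ix_i$, so that $y(1)\ge\epsilon$.

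Take $s\in(0,1)$ at which $y(s)>0$ and at which $y$ and all $x_i$ are differentiable. Let $I=\{i:x_i(s)=y(s)\}$. For $i\in I$, the function $y-x_i$ has a minimum at $s$, so $x_i'(s)=y'(s)$. In a neighborhood of $s$, and for large $n$, every queue in $I$ exceeds $M$ and exceeds every queue outside $I$. In these slots LQF gives all attempts on $J(I)$ to users in $I$, and none of them is a dummy. Therefore
\[
|I|\,y'(s)=\sum_{i\in I}\lambda_a^i-\sum_{j\in J(I)}\mu^j\le0 .
\]
So $y'\le0$ almost everywhere on $\{y>0\}$. As $y(0)=0$, this forces $y\equiv0$, a contradiction.
\end{IEEEproof}

\end{document}
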